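\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Lemma]{lem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\n}{\nabla}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\pZ}{p_{\mathrm{Z}}}
\newcommand{\disp}[1]{\langle #1\rangle}

\title{On What the Sinkhorn Proxy Learns at Zero Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gretton2026} introduced the Sinkhorn Proxy, a drifting field weighted by the geometric mean of a row and a column softmax, and analysed it for infinite batches. This note treats the opposite regime, in which the kernel is narrower than the spacing between samples and the repulsive term has vanished. For smooth positive densities on the $d$-dimensional torus we prove three results. First, the Proxy does not collapse. It pulls model samples towards their mutual nearest neighbours in the data, and as the batches grow its mean flow converges to an explicit nonlinear diffusion, which is generated entirely by the column softmax. Second, this diffusion is the gradient flow of a weighted $L^2$ energy under a nonlinear mobility, and converges from every smooth positive initialization. Third, it recovers a non-uniform target if and only if the ratio of model samples to data samples is $d/2$, in which case convergence is exponential. With equal batches, the zero-temperature Proxy thus flattens the target in dimension one, learns it exactly in dimension two, and sharpens it in higher dimensions, where it can remove the tails altogether.
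\end{abstract}

\section{Introduction}

Drifting models \citep{deng2026} train a one-step generator by moving its samples along a field that attracts them to the data and repels them from each other. \citet{gretton2026} studied a close variant of the implemented field, which they named the Sinkhorn Proxy. They showed, under a finite-mass assumption, that its population version vanishes only when the model $q$ equals the target $p$. They also showed that it is generally not a Wasserstein gradient. In their two-dimensional experiments, the Proxy tolerated small temperatures $\tau$ better than Algorithm~2 of \citeauthor{deng2026} (DA2). Both collapsed less than the simpler KL drift, which they tentatively attributed to ``hub suppression'' by the column softmax.

The population theory presumes many samples per kernel width, so it does not cover very small $\tau$. Once the kernel is narrower than the sample spacing, the repulsive term of each sample sees only that sample and exerts no force. One would expect collapse onto the modes of $p$. We ask what the Proxy actually learns in this regime.

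The answer depends on the dimension $d$ and on the numbers $N^+$ of data samples and $N^-$ of model samples in a batch. For large batches, the learned density is
\begin{equation}\label{eq:qstar}
q_*=\sigma\,p+(1-\sigma)\,\pZ,
\qquad
\sigma=\frac d2\,\lim\frac{N^+}{N^-},
\qquad
\pZ=\frac{p^{d/(d+2)}}{\int p^{d/(d+2)}},
\end{equation}
whenever this expression is positive. In particular, a drift with no repulsive term and no bandwidth is consistent, provided that $N^-/N^+=d/2$.

Section~\ref{sec:zero} identifies the zero-temperature field at a finite batch size. Section~\ref{sec:analysis} contains the main results: the large-batch field, its zeros and gradient structure, the convergence of the finite-batch flow to a diffusion (Theorem~\ref{thm:diffusion}), and the long-time limit of that diffusion (Theorem~\ref{thm:longtime}). In Section~\ref{sec:extensions}, we show that the same field arises whenever the kernel width is small relative to the sample spacing. We then compare with the KL drift and DA2, which both degenerate to ascent on $p$, and show that the \texttt{ignore self} step repairs the equilibrium of DA2. Proofs of the limit statements are in the appendices.

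{\bf Related work.} \citet[Section~5.1]{he2026} observe that at small $\tau$ the attraction selects a nearest neighbour and self-interaction cancels the repulsion. They do not derive the resulting mean field. \citet{zhang2026} compute the $O(1/N)$ mini-batch bias of a row softmax at fixed temperature. The bias in \eqref{eq:qstar} belongs to a different regime and persists for arbitrarily large batches. \citet{stephanovitch2026} prove that population drifting at a fixed bandwidth is slow, and obtain exponential convergence near reference distributions by averaging over bandwidths. Our exponential rate holds for all smooth positive targets and initializations, but it concerns a limiting local equation, in rescaled time.

Each softmax has a classical counterpart. The row softmax gives a nearest-neighbour mean shift \citep{fukunaga1975}. The column softmax gives the assignment used in vector quantization and in implicit maximum likelihood estimation \citep{li2018}. The density $\pZ$ is the optimal quantizer density of \citet{zador1982}, and \citet{caglioti2015} and \citet{iacobelli2019} study diffusions that lead to it. The Proxy multiplies the two assignments, which yields mutual nearest neighbours. These are used in template matching \citep{oron2018}, where their expected number is analysed, and in batch correction \citep{haghverdi2018}. We know of no earlier derivation of the flow they induce. Obtaining a diffusion from nonlocal velocities through a doubly mollified structure is an idea from blob methods \citep{lions2001,carrillo2019}. Here that structure is produced by the sampling, involves all radii at once, and does not come from a Wasserstein gradient flow.

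\section{The Sinkhorn Proxy at Zero Temperature}\label{sec:zero}

\subsection{The mini-batch field and its mean flow}

We work on $\T^d=\R^d/\mathbb Z^d$, with geodesic distance $\|y-x\|$ and balls $B(x,r)$. The target $p$ and the initial model $q_0$ are smooth positive probability densities, and so is $q$ in statements about fields. Displacements on a torus are ambiguous at long range, so we use $\disp{z}=\chi(\|z\|)z$. Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,\frac14]$ and vanishes on $[\frac13,\infty)$. None of the large-batch limits depends on $\chi$.

Let $k(x,y)=\exp(-\|x-y\|^2/\tau)$, and draw independent samples $x_1,\dots,x_{N^-}\sim q$ and $y_1,\dots,y_{N^+}\sim p$, with $N^\pm\geq2$. The Sinkhorn Proxy \citep[Algorithm~1]{gretton2026} forms the weights
\begin{equation}\label{eq:weights}
A^+_{ij}=\frac{k(x_i,y_j)}{\sqrt{\sum_u k(x_i,y_u)\,\sum_v k(x_v,y_j)}},
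\qquad
A^-_{il}=\frac{k(x_i,x_l)}{\sqrt{\sum_u k(x_i,x_u)\,\sum_v k(x_v,x_l)}},
\end{equation}
with self-interactions included. After cross-weighting, it returns
\begin{equation}\label{eq:drift}
\widehat V(x_i)=\sum_{j,l}A^+_{ij}A^-_{il}\,\big(\disp{y_j-x_i}-\disp{x_l-x_i}\big).
\end{equation}
Define the \emph{mean field} $V^{N,\tau}_{p,q}(x)=\E[\widehat V(x_1)\mid x_1=x]$. For a generator $f_\theta$ with output law $q_\theta$, the expected gradient of the stop-gradient loss is $-2\,\E_\epsilon[V^{N,\tau}_{p,q_\theta}(f_\theta(\epsilon))^\top\n_\theta f_\theta(\epsilon)]$, so this is the field that training follows on average.

Let $\omega_d$ be the volume of the unit ball, and let $h=(\omega_dN^-)^{-1/d}$ be the sample spacing. The mean field will have size $h^2$. We therefore rescale time and define the \emph{mean flow} by
\begin{equation}\label{eq:meanflow}
\dot X^\tau_t(x)=h^{-2}\,V^{N,\tau}_{p,q^{N,\tau}_t}\big(X^\tau_t(x)\big),
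\qquad X^\tau_0(x)=x,
\qquad q^{N,\tau}_t=(X^\tau_t)_\#q_0 .
\end{equation}
For $\tau>0$, the drift \eqref{eq:drift} is a Lipschitz function of the samples. Picard iteration then gives a unique global solution of \eqref{eq:meanflow}.

\subsection{Mutual nearest neighbours}

Call $x_i$ and $y_j$ \emph{mutual nearest neighbours} if $y_j$ is the data sample closest to $x_i$ and $x_i$ is the model sample closest to $y_j$.

\begin{restatable}[Zero-temperature field]{prop}{propZero}\label{prop:zero}
Almost surely, as $\tau\downarrow0$, the drift $\widehat V(x_i)$ tends to $\disp{y_j-x_i}$ if $x_i$ has a mutual nearest neighbour $y_j$, and to $0$ otherwise. The mean field converges pointwise to
\begin{equation}\label{eq:VN}
V^N_{p,q}(x)=N^+\!\int\disp{y-x}\,\big(1-p(B(x,r))\big)^{N^+-1}\big(1-q(B(y,r))\big)^{N^--1}p(y)\,\dd y,
\end{equation}
where $r=\|y-x\|$.
\end{restatable}

The same limit holds for the Laplace kernel, since only the ordering of distances matters. The factor containing $q$ in \eqref{eq:VN} is an exact expression of hub suppression: a data point attracts $x$ only if no other model sample is closer to it.

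\section{Analysis of the Zero-Temperature Proxy}\label{sec:analysis}

Fix $\rho>0$. All large-batch limits are taken as $N^-\to\infty$ with $|N^+-\rho N^-|\le1$. We write
\[
\sigma=\frac{\rho d}{2},\qquad \kappa=1+\frac2d,\qquad \gamma=\frac1\kappa=\frac d{d+2},\qquad \varepsilon_N=(N^-)^{-\min(1,2/d)} .
\]

\subsection{The large-batch field}

\begin{restatable}[Large-batch form]{prop}{propLarge}\label{prop:large}
For every $j\ge0$ and all large $N^-$, we have $\|h^{-2}V^N_{p,q}-U_{p,q}\|_{C^j}\le C\varepsilon_N$, where
\begin{equation}\label{eq:U}
U_{p,q}=\frac{\rho\,\Gamma(\kappa)}{d}\;\frac{(\rho p+q)\n p-\kappa\,p\,\n q}{(\rho p+q)^{\kappa+1}} .
\end{equation}
The estimate is uniform over densities $q$ in bounded subsets of $C^{j+3}$.
\end{restatable}

The proof is in Appendix~\ref{app:fields}. The term in $\n q$ is a repulsion, and it comes from the column softmax of the \emph{attractive} weights.

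The field \eqref{eq:U} is generally not a Wasserstein gradient. It is a constant multiple of
\[
\n\big[p(\rho p+q)^{-\kappa}\big]+\kappa\rho\,p\,(\rho p+q)^{-\kappa-1}\n p,
\]
so its curl vanishes only where $\n p\wedge\n q=0$. It nevertheless descends an explicit energy.

\begin{prop}[Gradient structure and consistency]\label{prop:gradient}
Define
\[
\cF_p(q)=\frac12\int\frac{(q-\sigma p)^2}{p^\gamma},
\qquad
\psi=\frac{\delta\cF_p}{\delta q}=\frac{q-\sigma p}{p^\gamma},
\qquad
M=\frac{\rho\,\Gamma(\kappa+1)}{d}\,\frac{p^{1+\gamma}}{(\rho p+q)^{\kappa+1}} .
\]
Then $U_{p,q}=-M\n\psi$. Hence $U_{p,q}\equiv0$ if and only if $q$ equals the function $q_*$ in \eqref{eq:qstar}. If $p$ is not uniform, then $U_{p,p}\equiv0$ if and only if $\sigma=1$.
\end{prop}

\begin{proof}
Since $\sigma(1-\gamma)=\rho\gamma$, we have $\n\psi=\gamma p^{-1-\gamma}\big(\kappa p\n q-(\rho p+q)\n p\big)$. This gives $U_{p,q}=-M\n\psi$. The field vanishes exactly when $q-\sigma p$ is a multiple of $p^\gamma$, and the total mass fixes the multiple. Finally, $q_*-p=(1-\sigma)(\pZ-p)$, and $\pZ=p$ only for uniform $p$.
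\end{proof}

The following heuristic explains the special role of the plane. With $q=p$ and equal batches, the matching is symmetric between the two samples. The net flux is then proportional to the gradient of the total squared length of matched pairs per unit volume. There are order $N^-p$ pairs per unit volume, each of squared length order $(N^-p)^{-2/d}$. The product is independent of $p$ exactly when $d=2$.

\subsection{Convergence of the flow}

Proposition~\ref{prop:large} suggests the limiting equation
\begin{equation}\label{eq:pde}
\partial_tq_t=-\n\cdot(q_tU_{p,q_t})=\n\cdot\big(q_tM_t\n\psi_t\big),
\end{equation}
where $M_t$ and $\psi_t$ are evaluated at $q_t$. For $d=2$ and equal batches, it reads
\[
\partial_tq_t=\n\cdot\left(\frac{q_t\,p^{3/2}}{(p+q_t)^3}\,\n\frac{q_t-p}{\sqrt p}\right).
\]
Convergence of the fields does not by itself imply convergence of the flows. The rescaled field is increasingly sensitive to $q$ as $h\to0$, and a perturbation at the scale of the sample spacing could in principle grow at rate $h^{-2}$. Appendix~\ref{app:diffusion} rules this out. The key fact is that the same radius appears in both balls in \eqref{eq:VN}, which makes the leading term of the energy estimate a sum of squares.

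\begin{restatable}[Diffusion limit]{thm}{thmDiffusion}\label{thm:diffusion}
Equation \eqref{eq:pde} has a unique smooth positive solution $(q_t)_{t\ge0}$ starting from $q_0$, and $\sup_{t\geq 0}\|q_t\|_\infty<\infty$. Fix $T>0$ and $j\ge0$. For all sufficiently large $N^-$, the mean flow $q^{N,\tau}_t$ converges as $\tau\downarrow0$, in the Wasserstein distance $W_\infty$ and uniformly on $[0,T]$, to a smooth density $q^N_t$. Moreover,
\[
\sup_{t\le T}\|q^N_t-q_t\|_{C^j}\le C\varepsilon_N ,
\]
with $C$ independent of $N^\pm$.
\end{restatable}

The next theorem, proved in Appendix~\ref{app:longtime}, therefore describes
$\lim_{t\to\infty}\lim_{N^-\to\infty}\lim_{\tau\downarrow0}q^{N,\tau}_t$.

\begin{restatable}[The learned distribution]{thm}{thmLong}\label{thm:longtime}
As $t\to\infty$, the solution $q_t$ converges in $L^2$ to a probability density of the form
\begin{equation}\label{eq:cells}
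q_\infty=\sum_i(\sigma p+c_ip^\gamma)\,\mathbf 1_{O_i},
\end{equation}
where the sets $O_i$ are disjoint and $O_i$ is a connected component of $\{\sigma p+c_ip^\gamma>0\}$. Furthermore:
\begin{enumerate}
\item[(i)] If $q_*>0$ everywhere, as is always the case for $\sigma\le1$, then $\|q_t-q_*\|_{L^2}\le Ce^{-ct}$ for some $C,c>0$ depending on $p$, $q_0$ and $\rho$. In particular, $q_t\to p$ exponentially when $\sigma=1$.
\item[(ii)] If $\sigma\ne1$ and $p$ is not uniform, then $q_\infty\ne p$, even when $q_0=p$.
\item[(iii)] If all superlevel sets $\{p>a\}$ are connected, then $q_\infty=(\sigma p+c_*p^\gamma)_+$, where $c_*$ is the unique constant giving unit mass.
\end{enumerate}
\end{restatable}

\paragraph{A toy example.}
Take equal batches and $p(x)=1+a\cos(2\pi x^{(1)})$, where $0<a<1$ and $x^{(1)}$ is the first coordinate. For small $a$, part (i) gives
\[
q_\infty(x)=1+\frac{2d}{d+2}\,a\cos(2\pi x^{(1)})+O(a^2).
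\]
The contrast of the target is multiplied by $2/3$ for $d=1$, by $1$ for $d=2$, and by $6/5$ for $d=3$. Now let $d\ge3$ and let $a$ be close to $1$. Near its minimum, $p$ is much smaller than $\pZ$, so $q_*$ is negative there. Since $(q_*)_+$ has mass greater than one, part (iii) gives $q_\infty\le(q_*)_+$. The learned model assigns no mass to a slab around $x^{(1)}=\frac12$, although the target is positive everywhere. Taking $N^-/N^+=d/2$ removes both distortions.

\section{Extensions}\label{sec:extensions}

\subsection{Small positive temperatures}

So far, $\tau$ has been sent to zero before the batches grow. For the field, it is enough that the kernel width $\sqrt\tau$ be small relative to $h$.

\begin{restatable}[Joint limit]{prop}{propJoint}\label{prop:joint}
If $N^-\to\infty$ and $\tau/h^2\to0$, then $h^{-2}V^{N,\tau}_{p,q}(x)\to U_{p,q}(x)$ for every $x$.
\end{restatable}

The drift of a single batch has size $h$, while its mean has size $h^2$. The proof in Appendix~\ref{app:joint} uses a reflection to retain this cancellation in the error term.

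\subsection{Comparison with the KL drift and DA2}

The KL drift uses row softmaxes only: it is the kernel-weighted mean displacement to the data samples, minus that to the model samples, including $x_i$ itself. DA2, in the form given by \citet{gretton2026}, uses \eqref{eq:drift} with both row sums in \eqref{eq:weights} replaced by their total $\sum_uk(x_i,y_u)+\sum_uk(x_i,x_u)$. The implementation of \citet{deng2026} also sets $k(x_i,x_i)$ to zero. We call this version \emph{masked DA2}.

\begin{restatable}[Other normalizations]{prop}{propOthers}\label{prop:others}
Let $d\ge2$. The following limits hold pointwise, with $\tau\downarrow0$ taken at fixed batch sizes.
\begin{enumerate}
\item[(a)] The mean KL drift converges to a field that does not depend on $q$. After division by $h^2$, its large-batch limit is $d^{-1}\Gamma(\kappa)(\rho p)^{-2/d}\,\n\log p$.
\item[(b)] The mean DA2 drift, divided by $\tau^{1+d/2}$, converges to $C_dN^+\n p$, where $C_d>0$ depends only on $d$.
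\item[(c)] The mean masked DA2 drift, divided by $\tau$, converges to a field that vanishes identically at $q=p$, for all batch sizes. Its large-batch limit is a positive function times $\n\log(p/q)$.
\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{app:others}. Of the three unmasked fields, only the Proxy retains any dependence on $q$. The other two move every sample uphill on $p$. The choice between separate and joint row sums is thus decisive at small temperature, in the direction observed by \citet{gretton2026}. Part (c) shows that the bias in \eqref{eq:qstar} does not carry over to masked DA2.

\subsection{Limitations}

Our results concern the mean flow for smooth positive densities. They do not account for gradient noise, a finite generator, or data on a lower-dimensional set, and we report no experiments. Theorem~\ref{thm:diffusion} holds on bounded intervals of rescaled time, so we do not determine the limit $t\to\infty$ at a fixed batch size. The intermediate regime $\tau\asymp h^2$ is also left open.

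\appendix

\section{Derivation of the Limiting Fields}\label{app:fields}

Throughout the appendices, $m=N^+$ and $n=N^-$. Positive constants $c,C$ may change from line to line.

\propZero*
\begin{proof}
Almost surely the samples are distinct and the relevant distances have no ties. Each softmax then converges to the indicator of its largest entry. Thus $A^+_{ij}$ tends to the indicator that $x_i$ and $y_j$ are mutual nearest neighbours, and $A^-$ tends to the identity matrix. This proves the first claim.

Given $x_1=x$ and $y_1=y$, these points are mutual nearest neighbours exactly when the other $m-1$ data samples avoid $B(x,r)$ and the other $n-1$ model samples avoid $B(y,r)$. The two events are independent. Bounded convergence and exchangeability give \eqref{eq:VN}.
\end{proof}

We next rewrite \eqref{eq:VN} exactly. For $v>0$, set $r=hv^{1/d}$ and $\chi_v=\chi(r)$. Only radii $r\le\frac13$ will occur, so balls are Euclidean and have volume $v/n$. Let $\B_vf(x)$ be the average of $f$ over $B(x,r)$. The operator $\B_v$ is self-adjoint on $L^2$, commutes with derivatives, and does not increase $C^j$ or $H^s$ norms. Put
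\[
g(z)=(1-z/n)^{n-1},\qquad a_v=(1-v\B_vp/n)^{m-1},\qquad W[q]=h^{-2}V^N_{p,q}.
\]
For every probability density $q$, we have $v\B_vq\in[0,n]$. On this interval, $g'\le0$, and all derivatives of $g$ are bounded by $1$ in absolute value.

\begin{lem}\label{lem:rep}
We have
\begin{equation}\label{eq:rep}
W[q]=\frac m{nd}\int_0^\infty\chi_v\,v^{2/d}\,a_v\;\B_v\n\big[p\,g(v\B_vq)\big]\,\dd v .
\end{equation}
\end{lem}

\begin{proof}
Write \eqref{eq:VN} in polar coordinates around $x$. For a fixed radius, let $G=p\,g(v\B_vq)$. The divergence theorem gives
\[
\int_{\partial B(x,r)}(y-x)G(y)\,\dd S(y)=\omega_dr^{d+1}\,\B_v\n G(x).
\]
Now substitute $\omega_dr^{d+1}\dd r=h^2v^{2/d}\dd v/(nd)$.
\end{proof}

\propLarge*
\begin{proof}
We use the inequality $0\le e^{-Lt}-(1-t)^L\le Lt^2e^{-Lt}$, valid for $t\in[0,1]$ and $L\ge1$. It implies that, on $[0,n]$ and for large $n$, the derivatives of any fixed order of $g(z)-e^{-z}$ and of $(1-z/n)^{m-1}-e^{-\rho z}$ are bounded by $Cn^{-1}e^{-cz}$. Since $\B_vp\ge\min p>0$, we get in particular
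\begin{equation}\label{eq:av}
\|a_v\|_{C^j}\le Ce^{-cv}.
\end{equation}
Taylor's formula and the symmetry of the ball give $\|\B_vf-f\|_{C^j}\le Ch^2v^{2/d}\|f\|_{C^{j+2}}$. We replace the two powers by exponentials and each $\B_v$ by the identity, one at a time. Absorbing powers of $v$ into the exponential, we obtain
\[
\big\|a_v\B_v\n[p\,g(v\B_vq)]-e^{-\rho vp}\n[pe^{-vq}]\big\|_{C^j}\le C(h^2+n^{-1})e^{-cv}.
\]
Also $m/n=\rho+O(1/n)$, and $\chi_v=1$ for $v\le cn$. Hence, up to $O(\varepsilon_N)$ in $C^j$, the field $W[q]$ equals
\[
\frac\rho d\int_0^\infty v^{2/d}e^{-v(\rho p+q)}\,(\n p-vp\n q)\,\dd v=U_{p,q}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:diffusion}}\label{app:diffusion}

\thmDiffusion*

\subsection{The limiting equation}

Equation \eqref{eq:pde} has the form $\partial_tq=\n\cdot\big(K(x,q)\n q-q\,b(x,q)\big)$. The coefficients are smooth, $K>0$ for $q>0$, and $\n_x\cdot b$ is bounded for $q\ge0$.

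Consider a smooth positive solution. At a spatial minimum, $\partial_tq\ge-q\,\n_x\cdot b\ge-Cq$. Also $p^\gamma\partial_t\psi=\n\cdot(qM\n\psi)$, so $\max\psi_t$ is non-increasing. Therefore
\begin{equation}\label{eq:apriori}
e^{-Ct}\min q_0\le q_t\le\sigma p+p^\gamma\max\psi_0 .
\end{equation}
A uniformly parabolic equation $\partial_tq=\n\cdot(K(x,q)\n q+b_0(x,q))$, whose coefficients are bounded together with their derivatives, has a unique global smooth solution for smooth periodic data. This follows from the H\"older and Schauder estimates in \citet[Chapters IV and V]{lsu1968}. On any interval $[0,T]$, we apply this result after modifying the coefficients outside a neighbourhood of the range in \eqref{eq:apriori}. By \eqref{eq:apriori}, the solution never reaches the modified region. This proves the first assertion.

\subsection{Two facts about ball averages}

\begin{lem}\label{lem:ball}
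For smooth functions $\varphi,w$ and every $s\ge0$,
\begin{align}
\|\B_v(\varphi\n w)-\varphi\n\B_vw\|_{L^2}&\le(d+1)\|\n\varphi\|_\infty\|w\|_{L^2},\label{eq:friedrichs}\\
\|\B_vw\|_{H^s}&\le C\Big(1+\frac1v\Big)\Big(\int_1^{2^d}\|\B_{v'}w\|_{H^s}^2\,\dd v'\Big)^{1/2},\label{eq:radii}
\end{align}
where $C$ depends only on $d$.
\end{lem}

\begin{proof}
The first bound is a form of Friedrichs' commutator lemma. Write $B=B(x,r)$, with outer normal $\nu$. The commutator at $x$ equals
\[
\frac1{|B|}\int_{\partial B}\big(\varphi(y)-\varphi(x)\big)w(y)\,\nu(y)\,\dd S(y)-\frac1{|B|}\int_Bw\n\varphi .
\]
Since $r|\partial B|/|B|=d$, Minkowski's inequality gives \eqref{eq:friedrichs}.

For the second bound, note that $\B_v$ multiplies the Fourier mode $\xi\in2\pi\mathbb Z^d$ by $\phi(v^{1/d}h\|\xi\|)$, where $\phi(t)=\Gamma(\frac d2+1)(2/t)^{d/2}J_{d/2}(t)$. The function $\phi$ is analytic, satisfies $\phi(0)=1$, and has the asymptotics
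\[
\phi(t)=c_d\,t^{-(d+1)/2}\big(\cos(t-\tfrac{(d+1)\pi}{4})+O(1/t)\big),\qquad c_d>0 .
\]
It follows that, for all $t\ge0$,
\[
\phi(t)^2\le C(1+t)^{-d-1},\qquad\int_1^{2^d}\phi(v'^{1/d}t)^2\,\dd v'\ge c(1+t)^{-d-1}.
\]
Indeed, the integral is continuous and positive in $t$, and for large $t$ the squared cosine averages to $\frac12$. Finally, $1+v^{1/d}t\ge\min(1,v^{1/d})(1+t)$ and $(d+1)/d\le2$. Thus $\phi(v^{1/d}t)^2$ is at most $C(1+1/v)^2$ times the integral, and Parseval's identity gives \eqref{eq:radii}.
\end{proof}

\subsection{Stability, uniformly in the batch size}

We define $q^N$ as the solution of $\partial_tq+\n\cdot(qW[q])=0$ starting from $q_0$.

\paragraph{Local existence.}
The operator $\B_v\n$ is convolution with a vector measure of total mass $d/r$. So \eqref{eq:rep} shows that, for fixed $m$ and $n$, the polynomial map $W$ gains one derivative. Specifically, for $q,q'$ bounded in $L^\infty$ and every integer $s\geq0$,
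\[
\|\n W[q]\|_\infty\le C,\qquad
\|W[q]\|_{H^{s+1}}\le C(1+\|q\|_{H^s}),\qquad
\|W[q]-W[q']\|_{H^1}\le C\|q-q'\|_{L^2},
\]
with constants depending on $m$ and $n$. The usual energy method for transport equations, as in \citet[Chapter~3]{majda2002}, gives a unique smooth local solution, which continues as long as its $C^1$ norm is bounded. By the method of characteristics, it remains a positive probability density.

\paragraph{Set-up.}
Fix an integer $s>d/2+\max(j,1)$. Write $\bar q$ for the solution of \eqref{eq:pde}, and set $q=q^N$ and $u=q-\bar q$. Define
\[
E=\|u\|_{H^s},\qquad D_v=\|\n\B_vu\|_{H^s},\qquad D^2=\int_1^{2^d}D_v^2\,\dd v .
\]
Choose $E_0\in(0,1]$ so small that $E\le E_0$ implies $q\ge\frac12\min_{[0,T]\times\T^d}\bar q$. We work on the initial interval on which $E\le E_0$. In the rest of this subsection, constants are independent of $n$ and $v$.

We use three standard Sobolev estimates, valid for $s>d/2+1$ and multi-indices of length at most $s$:
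\begin{align}
|(u,\n\cdot(uY))_{H^s}|&\le C\|Y\|_{H^{s+1}}\|u\|_{H^s}^2,\label{eq:S1}\\
\|\partial^\alpha(f_1f_2)-f_1\partial^\alpha f_2\|_{L^2}&\le C\|f_1\|_{H^s}\|f_2\|_{H^{s-1}},\label{eq:S2}\\
\|\partial^\beta f_1\,\partial^{\beta'}f_2\|_{L^2}&\le C\|f_1\|_{H^s}\|f_2\|_{H^s}\qquad\text{if }|\beta|+|\beta'|\le s+1.\label{eq:S3}
\end{align}
The difference $u$ satisfies
\[
\partial_tu=-\n\cdot\big(uW[\bar q]\big)-\n\cdot\big(\bar q\,(W[\bar q]-U_{p,\bar q})\big)-\n\cdot\big(q\,(W[q]-W[\bar q])\big).
\]
By \eqref{eq:S1} and Proposition~\ref{prop:large}, the first two terms contribute at most $CE^2+C\varepsilon_NE$ to $\frac12\frac{\dd}{\dd t}E^2$. For the third term, set
\[
H_v=p\,\big[g(v\B_v\bar q)-g(v\B_vq)\big],\qquad Y_v=\B_v\n H_v .
\]
Lemma~\ref{lem:rep} and an integration by parts give
\begin{equation}\label{eq:energy}
\frac12\frac{\dd}{\dd t}E^2\le CE^2+C\varepsilon_NE-\frac m{nd}\int_0^\infty\chi_vv^{2/d}\sum_{|\alpha|\le s}I_{v,\alpha}\,\dd v,
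\qquad
I_{v,\alpha}=\int\n\partial^\alpha u\cdot\partial^\alpha(qa_vY_v).
\end{equation}
Fix $\alpha$ and write $w=\partial^\alpha u$.

\paragraph{Step 1: the leading part of $\n H_v$.}
Let $b_v=-vp\,g'(v\B_vq)\ge0$. Then $\n H_v=b_v\n\B_vu+R_v$, where
\[
R_v=\big[g(v\B_v\bar q)-g(v\B_vq)\big]\n p+vp\,\big[g'(v\B_v\bar q)-g'(v\B_vq)\big]\n\B_v\bar q .
\]
The derivatives of $g$ are bounded uniformly in $n$, the functions $p$ and $\bar q$ are smooth, and $H^s$ is an algebra. Hence $\|b_v\|_{H^s}\le C(1+v)^C$ and $\|R_v\|_{H^s}\le C(1+v)^CE$. By \eqref{eq:S2},
\begin{equation}\label{eq:step1}
\|\partial^\alpha\n H_v-b_v\n\B_vw\|_{L^2}\le C(1+v)^CE,
\qquad
\|Y_v\|_{H^s}\le C(1+v)^C(D_v+E).
\end{equation}

\paragraph{Step 2: moving the derivatives onto $Y_v$.}
We claim that
\begin{equation}\label{eq:step2}
\Big|I_{v,\alpha}-\int qa_v\,\n w\cdot\partial^\alpha Y_v\Big|\le Ce^{-cv}E\,\|Y_v\|_{H^s}.
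\end{equation}
There is nothing to prove for $\alpha=0$. Otherwise, write $q=\bar q+u$ and expand by Leibniz' rule. The term in which all derivatives fall on $u$ is
\[
\int\n w\cdot w\,a_vY_v=-\frac12\int w^2\,\n\cdot(a_vY_v).
\]
It obeys the bound by \eqref{eq:av}, the embedding $H^s\subset C^1$, and $E\le1$.

In each remaining error term, at most $s-1$ derivatives fall on $u$ and at most $s-1$ on $Y_v$. Integrate by parts to remove the gradient from $w$. Each of $u$ and $Y_v$ then carries at most $s$ derivatives, and together they carry at most $s+1$. These terms obey the bound by \eqref{eq:S3}, \eqref{eq:av} and the smoothness of $\bar q$.

\paragraph{Step 3: the sum of squares.}
Since $\B_v$ is self-adjoint,
\[
\int qa_v\,\n w\cdot\partial^\alpha Y_v=\int\B_v(qa_v\n w)\cdot\partial^\alpha\n H_v .
\]
Apply \eqref{eq:friedrichs} to the first factor, noting that $\|qa_v\|_{C^1}\le Ce^{-cv}$, and apply \eqref{eq:step1} to the second. Together with \eqref{eq:step2}, this gives
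\[
I_{v,\alpha}\ge\int qa_vb_v\,\|\n\B_vw\|^2-Ce^{-cv}E(D_v+E).
\]
The weight $qa_vb_v$ is non-negative for all $v$. For $v\in[1,2^d]$ and large $n$, it is bounded below by a positive constant, and $\chi_v=1$. By \eqref{eq:radii}, we have $D_v\le C(1+1/v)D$. Since $v^{2/d}(1+1/v)e^{-cv}$ is integrable, \eqref{eq:energy} becomes
\[
\frac12\frac{\dd}{\dd t}E^2\le-cD^2+CED+CE^2+C\varepsilon_NE\le CE^2+C\varepsilon_N^2 .
\]
As $E(0)=0$, Gronwall's lemma gives $E\le C\varepsilon_N$. For large $n$ this is less than $E_0/2$. The solution $q^N$ therefore exists on all of $[0,T]$ and satisfies this bound there. Sobolev embedding gives the $C^j$ estimate.

\subsection{Removing the temperature}

Now fix $m$ and $n$ such that $q^N$ is smooth on $[0,T]$, and allow constants to depend on them. Let $X_t$ be the flow map of $W[q^N_t]$, and put $\delta(t)=\sup_x\|X^\tau_t(x)-X_t(x)\|$.

Take $z_1=x$ and independent $z_2,\dots,z_n\sim q_0$. We couple two batches that share their data samples. The first has model samples $x_i=X_t(z_i)$, and the second has model samples $X^\tau_t(z_i)$. For the first batch, let $\eta$ be the smallest of the numbers
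\[
\big|\|x_1-y_l\|-\|x_1-y_{l'}\|\big|,\qquad
\big|\|x_1-y_l\|-\|x_i-y_l\|\big|,\qquad
\|x_i-x_1\|\qquad(l\ne l',\ i\ne1).
\]
The densities $p$ and $q^N_t$ are bounded, so $\mathbb P(\eta\le a)\le Ca$ for all $a>0$, uniformly in $x$ and $t$.

Suppose that $\eta>2\delta(t)+\tau^{1/3}$. These distances then have the same ordering in the second batch, and their squares are separated by at least $\tau^{2/3}$. The first-row weights of the second batch, at temperature $\tau$, are therefore within $C\exp(-\tau^{-1/3}/2)$ of the zero-temperature weights of the first batch. So the two drifts differ by at most $C(\delta(t)+\tau^{1/3})$.

The complementary event has probability at most $C(\delta(t)+\tau^{1/3})$, and both drifts are bounded. Taking expectations and integrating in time gives
\[
\delta(t)\le C\int_0^t\big(\delta(t')+\tau^{1/3}\big)\,\dd t' .
\]
By Gronwall's lemma, $W_\infty(q^{N,\tau}_t,q^N_t)\le\delta(t)\le C\tau^{1/3}$ on $[0,T]$. This completes the proof. \qed

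\section{Proof of Theorem~\ref{thm:longtime}}\label{app:longtime}

\thmLong*
\begin{proof}
By \eqref{eq:apriori}, the functions $q_t$ and $\psi_t$ are uniformly bounded, and $M_t$ lies between two positive constants. We have
\[
\frac{\dd}{\dd t}\cF_p(q_t)=-\cD(t),\qquad\cD(t)=\int q_tM_t\|\n\psi_t\|^2 .
\]
Thus $\cD$ is integrable on $[0,\infty)$, and we may choose $t_j\to\infty$ with $\cD(t_j)\to0$.

\emph{A limit point.}
Let $\ell=-\sigma p^{1-\gamma}$, so that $q_t=p^\gamma(\psi_t-\ell)$. Then
\[
\int\big\|\n(\psi_t-\ell)^{3/2}\big\|^2\le C\cD(t)+C .
\]
By Rellich's theorem, after passing to a subsequence, $\psi_{t_j}\to\psi_\infty\ge\ell$ almost everywhere. Hence $q_{t_j}\to q_\infty:=p^\gamma(\psi_\infty-\ell)$ in $L^1$.

\emph{Its structure.}
Fix $a\in\R$ and $\delta>0$. Where $\ell<a-\delta$ and $\psi_t>a$, we have $q_t\ge\delta\min p^\gamma$. So
\[
\int_{\{\ell<a-\delta\}}\|\n(\psi_{t_j}-a)_+\|^2\le C\delta^{-1}\cD(t_j)\to0 .
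\]
Passing to the limit in distributions, we obtain, for every $a\in\R$:
\begin{equation}\label{eq:constant}
(\psi_\infty-a)_+\text{ is a.e.\ constant on each connected component of }\{\ell<a\}.
\end{equation}
Call $O$ a \emph{cell} if, for some $a$, it is a component of $\{\ell<a\}$ on which $\psi_\infty=a$ almost everywhere. Cells are open, and two cells that meet have the same $a$ and so coincide. There are therefore countably many.

Apply \eqref{eq:constant} at all rational levels $a'$. It shows that, up to a null set, $\{\psi_\infty>\ell\}$ is covered by components $O'$ of sets $\{\ell<a'\}$ on which $\psi_\infty$ equals a constant $a>a'$. For $a'<a''<a$, another use of \eqref{eq:constant} gives $\psi_\infty=a$ on the component of $\{\ell<a''\}$ containing $O'$. As $a''\uparrow a$, these components exhaust a component of $\{\ell<a\}$, because paths are compact. So $O'$ lies in a cell. Since $\{\ell<a\}=\{\sigma p+ap^\gamma>0\}$, this proves \eqref{eq:cells}.

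\emph{Convergence of the whole trajectory.}
The difference of two smooth positive solutions of \eqref{eq:pde} solves a linear parabolic equation in divergence form. That equation preserves positivity and mass, so it does not increase the $L^1$ norm. For every $t\ge0$, we thus have
\[
\|q_{t_j+t}-q_{t_l+t}\|_{L^1}\le\|q_{t_j}-q_{t_l}\|_{L^1}.
\]
For smooth $\varphi$, the Cauchy--Schwarz inequality gives
\[
\Big|\int\varphi\,(q_{t_l+t}-q_{t_l})\Big|\le C\|\n\varphi\|_\infty\Big(t\int_{t_l}^\infty\cD\Big)^{1/2}.
\]
Hence $q_{t_l+t}\to q_\infty$ weakly as $l\to\infty$. By lower semicontinuity of the norm, $\|q_{t_j+t}-q_\infty\|_{L^1}\le\|q_{t_j}-q_\infty\|_{L^1}$. So $q_t\to q_\infty$ in $L^1$, and in $L^2$ by boundedness.

\emph{Part (i).}
Let $f=(q_t-q_*)p^{-\gamma}$. This function differs from $\psi_t$ by a constant, has mean zero under $\pZ$, and satisfies $|f|\le L$ for some $L$ independent of $t$. Also
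\[
\cF_p(q_t)-\cF_p(q_*)=\frac12\int p^\gamma f^2 .
\]
Choose $\delta\in(0,L]$ such that $f>-\delta$ implies $q_t\ge q_*/2$, and let $\tilde f=\max(f,-\delta)$. The Poincar\'e inequality gives
\[
\cD(t)\ge c\int\|\n\tilde f\|^2\ge c\operatorname{Var}_{\pZ}(\tilde f).
\]
Pointwise, $f\tilde f\ge(\delta/L)f^2$. Hence $\operatorname{Cov}_{\pZ}(f,\tilde f)\ge(\delta/L)\,\E_{\pZ}f^2$, and the Cauchy--Schwarz inequality yields $\operatorname{Var}_{\pZ}(\tilde f)\ge(\delta/L)^2\,\E_{\pZ}f^2$. Thus $\cD(t)\ge c\,(\cF_p(q_t)-\cF_p(q_*))$, which gives exponential decay.

\emph{Part (ii).}
Suppose that $q_\infty=p$. Then $\sigma p+c_1p^\gamma=p$ on $O_1$, and by continuity on its closure. The left side vanishes on $\partial O_1$, while $p>0$. So $\partial O_1$ is empty and $O_1=\T^d$. It follows that $(1-\sigma)p^{1-\gamma}$ is constant, so $\sigma=1$ or $p$ is uniform.

\emph{Part (iii).}
Each $O_i$ is now a whole non-empty superlevel set of $p$. Such sets are nested, so disjointness leaves only one. The mass of $(\sigma p+ap^\gamma)_+$ is strictly increasing in $a$ wherever it is positive, which determines $c_*$.
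\end{proof}

\section{Proof of Proposition~\ref{prop:joint}}\label{app:joint}

\propJoint*
\begin{proof}
Translate $x$ to the origin and divide all lengths by $h$. The temperature becomes $\lambda=\tau/h^2$, and we may assume $\lambda\le\frac14$. Let $F_\lambda$ be the rescaled drift at the origin, let $F_0$ be its zero-temperature limit, and put $G=F_\lambda-F_0$. By Proposition~\ref{prop:large}, it suffices to show that $h^{-1}\E G\to0$.

\emph{Reflection.}
Let $\check p(z)=p(-z)$ and $\check q(z)=q(-z)$. Write $\E_t$ for the expectation when the samples are drawn, before rescaling, from $tp+(1-t)\check p$ and $tq+(1-t)\check q$. Reflecting all samples changes the sign of $G$, so $\E_{1/2}G=0$.

Let $\Delta^+_\zeta G$ be the change in $G$ when a data point is inserted at $\zeta$ into a batch with one fewer data sample. Define $\Delta^-_\zeta G$ likewise for model samples. We differentiate the product measure in $t$. The functions $p-\check p$ and $q-\check q$ integrate to zero and are $O(\|z\|)$. Since $mh^d$ and $nh^d$ are bounded, we obtain
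\begin{equation}\label{eq:reflect}
h^{-1}\|\E G\|\le C\sum_\pm\int_{1/2}^1\int\|\zeta\|\;\E_t\|\Delta^\pm_\zeta G\|\,\dd\zeta\,\dd t .
\end{equation}
We apply dominated convergence to this integral.

\emph{Domination.}
Let $y^*$ be the data point nearest to the origin, and let $R=\|y^*\|$. For each point $w$ of the batch, let $A_w$ be its weight in the row of the origin. Put
\[
S=\sum_w(1+\|w\|)\big(\mathbf 1_{\{\|w\|\le3R\}}+e^{-\|w\|^2/4}\big)\ \geq\ 1+R .
\]
The rescaled intensities lie between two positive constants. Hence $\mathbb P(R>r)\le e^{-cr^d}$, and all moments of $S$ are bounded uniformly in $n$ and $t$.

The weight $A_w$ is at most the square root of its row softmax. So $A_w\le1$ always, and $A_w\le e^{-3\|w\|^2/4}$ when $\|w\|>2R$. It follows that $\sum_w(1+\|w\|)A_w\le S$ and $\|F_\lambda\|\le S^2$. Inserting a point multiplies $S$ by at most a constant.

Suppose now that the inserted point satisfies $\|\zeta\|\ge6R$. If $\|w\|\le\|\zeta\|/3$, the row and column sums in $A_w$ are at least $e^{-\|\zeta\|^2/(9\lambda)}$, and the insertion adds at most $e^{-4\|\zeta\|^2/(9\lambda)}$ to each. Every other point, including the new one, has weight at most $e^{-\|w\|^2/4}e^{-\|\zeta\|^2/18}$, before and after the insertion. In all cases, therefore,
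\[
\|\Delta^\pm_\zeta F_\lambda\|\le CS^2\big(\mathbf 1_{\{\|\zeta\|<6R\}}+e^{-\|\zeta\|^2/18}\big).
\]
The bound passes to $\lambda=0$. By the Cauchy--Schwarz inequality, $\E_t\|\Delta^\pm_\zeta G\|\le Ce^{-c\|\zeta\|}$.

\emph{Pointwise convergence.}
Consider the gaps $\|w\|^2-R^2$ for data points $w\ne y^*$, and the gaps $\|w\|^2$ and $\big|\|w-y^*\|^2-R^2\big|$ for model points $w\ne0$. Let $\eta$ be the minimum of $1$ and all these gaps. Each gap $a$ satisfies $e^{-a/(2\lambda)}\le e^{-\eta/(4\lambda)}e^{-a}$, and $a\ge\|w\|^2/3$ when $\|w\|>3R$.

Thus the points other than $y^*$ and $0$ contribute at most $Se^{-\eta/(4\lambda)}$ to $\sum_w(1+\|w\|)A_w$. Likewise, $A_{y^*}$ and $A_0$ are within $CSe^{-\eta/(4\lambda)}$ of their limits. This gives
\[
\|G\|\le CS^3e^{-\eta/(4\lambda)} .
\]
On each bounded ball, the random points converge in total variation to two independent homogeneous Poisson processes. The number $\eta$ is determined by the points within distance $2R+1$ of the origin. It is almost surely positive for the Poisson processes, also after inserting a point at a fixed $\zeta\ne0$. Hence $1/\eta$ is tight, and $G\to0$ in probability, with and without the inserted point. The moment bounds on $S$ give $\E_t\|\Delta^\pm_\zeta G\|\to0$. So the right side of \eqref{eq:reflect} tends to zero.
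\end{proof}

\section{Proof of Proposition~\ref{prop:others}}\label{app:others}

\propOthers*
\begin{proof}
\emph{(a)} The repulsive weight concentrates on $x$ itself, and the attractive weight on the nearest data sample. The limiting mean field is therefore \eqref{eq:VN} with the factor containing $q$ deleted. The proof of Proposition~\ref{prop:large} applies with $g\equiv1$, and gives \eqref{eq:U} with $q$ replaced by $0$.

\medskip\noindent
\emph{(b)} Let $L=\sqrt\tau\log(1/\tau)$, and call a quantity negligible if it is smaller than every power of $\tau$. The joint row sum is at least $k(x,x)=1$, so a point $w$ has weight at most $k(x,w)^{1/2}$. Points outside $B(x,L)$ thus have negligible weight, and $\widehat V(x)=O(L)$.

Suppose that $B(x,3L)$ contains at most one sample besides $x$. We claim that, up to a negligible error,
\begin{equation}\label{eq:cosh}
\widehat V(x)=\sum_{j=1}^m\frac{\disp{y_j-x}}{2\cosh\big(\|y_j-x\|^2/(2\tau)\big)} .
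\end{equation}
If no data sample lies in $B(x,L)$, both sides are negligible. Otherwise, let $y$ be that sample and write $k=k(x,y)$. Up to negligible relative errors, the row sum is $1+k$, the column sum of $y$ is $k$, and the column sum of $x$ is $1$. The product of the two weights is then $\sqrt k/(1+k)$, which proves \eqref{eq:cosh}.

The excluded event has probability $O(L^{2d})$, and both sides of \eqref{eq:cosh} are $O(L)$ on it. Since $d\ge2$, we have $L^{2d+1}=o(\tau^{1+d/2})$. Taking expectations in \eqref{eq:cosh} and expanding $p$ around $x$ gives the claim, with
\[
C_d=\frac1d\int_{\R^d}\frac{\|z\|^2}{2\cosh(\|z\|^2/2)}\,\dd z .
\]

\medskip\noindent
\emph{(c)} By exchangeability, at the cost of a factor $m(n-1)$, we may restrict to the event that $y_1$ is the data sample nearest to $x$ and $x_2$ is the nearest other model sample. Write $y_1=x+re$ and $x_2=x+r'e'$, with unit vectors $e,e'$, and substitute $r'^2=r^2+\tau s$. Then
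\[
\dd y_1\,\dd x_2=\tfrac\tau2\,r^{d-1}r'^{\,d-2}\,\dd r\,\dd s\,\dd e\,\dd e' .
\]
On this event, every product of weights satisfies
\[
A^+_{1j}A^-_{1l}\le\frac{\sqrt{k(x,y_1)k(x,x_2)}}{k(x,y_1)+k(x,x_2)}=\frac1{2\cosh(s/2)} .
\]
The right side has integral $\pi$ over $s\in\R$, and $r'^{\,d-2}$ is bounded. So dominated convergence applies after division by $\tau$.

Fix $r,s,e,e'$ and the other samples, outside a null set, and let $\tau\downarrow0$. Only $A^+_{11}A^-_{12}$ can have a non-zero limit. Its row factors tend to $1/(2\cosh(s/2))$. Its column factors tend to the indicator that $x$ is the nearest model sample to $y=x+re$, and also the nearest other model sample to $x'=x+re'$. Integrating out the other samples, the limiting field is
\[
\frac\pi2\,m(n-1)\iiint\chi(r)\,r^{2d-2}\,\Lambda(r,e,e')\,(e-e')\,p(y)q(x')\,\dd r\,\dd e\,\dd e',
\]
where
\[
\Lambda=\mathbf 1_{\{\|y-x'\|>r\}}\,\big(1-p(B(x,r))\big)^{m-1}\Big(1-q\big(B(x,r)\cup B(y,r)\cup B(x',r)\big)\Big)^{n-2}.
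\]
The function $\Lambda$ is symmetric in $e$ and $e'$. We may therefore replace $p(y)q(x')$ by
\[
\tfrac12\big[p(y)q(x')-p(x')q(y)\big]=\tfrac r2\,(e-e')\cdot(q\n p-p\n q)(x)+O(r^2).
\]
The left side vanishes when $q=p$, which proves the first claim.

For the second claim, substitute $r=h\varrho$. Then $m(n-1)h^{2d}\to\rho/\omega_d^2$ and $\chi(r)\Lambda\le Ce^{-c\varrho^d}$. Moreover, $\Lambda$ converges to a non-negative function that is invariant under simultaneous rotations of $e$ and $e'$, and is positive when $\|e-e'\|>1$. Integrating $(e-e')(e-e')^\top$ against it gives a positive multiple of the identity. The limit is thus a positive multiple of $(q\n p-p\n q)(x)$, and hence of $\n\log(p/q)(x)$.
\end{proof}

\end{document}
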